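\documentclass[letterpaper, onecolumn, draftclsnofoot, 12pt]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\renewcommand\Re{\operatorname{Re}}

\begin{document}

\title{Minimum-Energy Adversarial Noise in Nondispersive Optical Fiber:\\
A Proof by a Single Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The adversarial distance of Rafie Borujeny and Kschischang for the
nondispersive per-sample fiber channel with continuous noise is revisited.
A short, self-contained proof is given of their necessary conditions on a pair
of trajectories that attains this distance. The pair is perturbed in one
explicit direction, along which each of the two noise energies changes at a
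rate proportional to the same sum of three squares. Optimality forces this sum
to vanish. Two of the squares yield the differential equations, and the third
yields the boundary condition at the receiver. No multiplier rule, fundamental
lemma of the calculus of variations, or controllability result is invoked. It
is also shown that the trajectories are twice continuously differentiable and
that the multiplier can be taken strictly between zero and one.
\end{abstract}

\begin{IEEEkeywords}
Fiber-optic communications, adversarial noise, minimum distance, calculus of
variations.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{ignal} design for a communication channel usually begins with
a measure of how easily two inputs are mistaken for each other. For additive
white Gaussian noise, Euclidean distance serves this purpose. In an optical
fiber, noise that enters along the way alters the nonlinear phase rotation of
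the signal over the remaining length, and a suitable measure is harder to
identify.

This interaction is already present in the nondispersive per-sample channel,
whose statistics and capacity have been studied in
\cite{mecozzi,turitsyn,yousefi,terekhov}. In particular, Terekhov
\emph{et al.} \cite[Eq.~(15)]{terekhov} give the Euler--Lagrange equation for
the noise energy of one trajectory with both endpoints fixed.

Rafie Borujeny and Kschischang \cite{rk} defined the distance between two
inputs as the least noise energy, allowed to each, with which an adversary can
steer them to a common output. Now there are two trajectories, coupled by a
free common endpoint and by the equality of their energies. The main theorem of
that work \cite[Theorem~4]{rk} states that a minimizing pair solves a certain
boundary value problem. Its proof \cite[Appendix~D]{rk}, the only one of which
we are aware, adjoins an auxiliary state and a multiplier function, and then
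extracts the conditions from several families of variations.

We give a proof that needs a single variation. The adversary can always waste
energy, so an optimal pair admits no perturbation that lowers both energies. We
write down a perturbation that does lower both, unless the conditions of the
theorem hold. The hypotheses are those of \cite{rk}: the noise is continuous,
and a minimizing pair is given. Only elementary calculus is used.

Two earlier ideas enter the choice of perturbation. Testing a first variation
against an antiderivative of its own coefficient, adjusted by a constant, is
the classical way to prove the lemma of du Bois-Reymond \cite{dbr}. Looking for
a direction that decreases several costs at once is standard in multi-objective
optimization \cite{fliege,desideri}, where the sum of two normalized gradients
has been used for this purpose \cite[Remark~2.2]{katrutsa}. Our contribution is
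to combine the two in one formula, so that the differential equations, the
boundary condition and the multiplier all come from the same identity.

Section~\ref{sec:model} recalls the channel and the distance.
Section~\ref{sec:conditions} states two lemmas and the necessary conditions,
with proofs in the appendices. Section~\ref{sec:discussion} interprets the
perturbation and compares the argument with the earlier one, and
Section~\ref{sec:conclusions} contains closing remarks.

\section{Channel Model and Adversarial Distance}\label{sec:model}

Fix a fiber length $L>0$ and a nonlinearity coefficient $\gamma\in\mathbb{R}$.
The signal $q$ evolves under a continuous complex-valued noise $n$ according to
\begin{equation}\label{eq:channel}
q'(z)=i\gamma\lvert q(z)\rvert^2q(z)+n(z),\quad 0\le z\le L.
\end{equation}
We regard (\ref{eq:channel}) as defining $n$ in terms of $q$. Thus a
\emph{trajectory} is any continuously differentiable function
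$q:[0,L]\to\mathbb{C}$, its \emph{noise} is $n=q'-i\gamma\lvert q\rvert^2q$,
and its \emph{effort} is
\[
E(q)=\int_0^L\lvert n\rvert^2\,dz.
\]
The noise of a trajectory $q_k$ is written $n_k$, and a bar denotes complex
conjugation.

\begin{definition}
Let $x_1,x_2\in\mathbb{C}$. Two trajectories $(q_1,q_2)$ form a
\emph{confusing pair} if
\[
q_1(0)=x_1,\quad q_2(0)=x_2,\quad q_1(L)=q_2(L).
\]
The \emph{adversarial distance} between $x_1$ and $x_2$ is
\begin{equation}\label{eq:distance}
d=\inf\left\{\,E(q_1)\mid (q_1,q_2)\text{ is confusing and }
E(q_1)=E(q_2)\,\right\}.
\end{equation}
A confusing pair with $E(q_1)=E(q_2)=d$ is called \emph{optimal}.
\end{definition}

This is the variational problem \cite[Eqs.~(12)--(13)]{rk} to which the main
theorem of that paper refers.

\section{Necessary Conditions for the Minimum-Energy Noise}
\label{sec:conditions}

\subsection{Properties of the Effort}

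The first lemma disposes of the constraint that the two efforts be equal.

\begin{lemma}\label{lem:waste}
Every confusing pair satisfies $\max\{E(q_1),E(q_2)\}\ge d$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{prf:waste}.
\end{IEEEproof}

The second lemma concerns one trajectory $q$, which need not be optimal. With
$n$ its noise, define the continuous functions
\begin{equation}\label{eq:p}
r=i\gamma\left(2\lvert q\rvert^2n-q^2\bar n\right),\qquad
p(z)=n(z)+\int_z^L r(s)\,ds.
\end{equation}
Observe that $p(L)=n(L)$.

\begin{lemma}\label{lem:p}
Let $q$ be a trajectory.
\begin{enumerate}
\item[(a)] For every continuously differentiable $h:[0,L]\to\mathbb{C}$ with
$h(0)=0$,
\[
\frac{d}{dt}E(q+th)\Big|_{t=0}=2\Re\int_0^L\bar p\,h'\,dz.
\]
\item[(b)] If $p$ is constant, then $q$ is twice continuously differentiable
and
\begin{equation}\label{eq:ode}
q''=4i\gamma\lvert q\rvert^2q'+3\gamma^2\lvert q\rvert^4q.
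\end{equation}
\item[(c)] $p\equiv0$ if and only if $E(q)=0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{prf:p}.
\end{IEEEproof}

\subsection{Optimal Trajectories}

\begin{theorem}\label{thm:main}
If $(q_1,q_2)$ is an optimal pair, then $q_1$ and $q_2$ are twice continuously
differentiable, both satisfy (\ref{eq:ode}), and there is a $\lambda\in(0,1)$
such that
\begin{equation}\label{eq:terminal}
(1-\lambda)\,n_1(L)+\lambda\,n_2(L)=0.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{prf:main}.
\end{IEEEproof}

To pass to the notation of \cite{rk}, put $q_k=a_k+ib_k$,
$g_k=\lvert n_k\rvert^2$ and $c(z)=\int_0^z(g_2-g_1)\,ds$. Then $c(L)=0$,
because the efforts are equal. Since $q_1(L)=q_2(L)$, condition
(\ref{eq:terminal}) reads
\begin{equation}\label{eq:terminal2}
(1-\lambda)q_1'(L)+\lambda q_2'(L)-i\gamma\lvert q_1(L)\rvert^2q_1(L)=0.
\end{equation}
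Multiply (\ref{eq:ode}) by $1-\lambda$ for $q_1$ and by $\lambda$ for $q_2$.
The real and imaginary parts of these two equations and of (\ref{eq:terminal2})
give the earlier theorem in full.

\begin{corollary}[{\cite[Theorem~4]{rk}}]\label{cor:real}
For every optimal pair there is a real $\lambda$ such that, on $[0,L]$,
\begin{align*}
(1-\lambda)\left(-4\gamma b_1'(a_1^2+b_1^2)
 +3\gamma^2a_1(a_1^2+b_1^2)^2-a_1''\right)&=0,\\
(1-\lambda)\left(4\gamma a_1'(a_1^2+b_1^2)
 +3\gamma^2b_1(a_1^2+b_1^2)^2-b_1''\right)&=0,\\
\lambda\left(-4\gamma b_2'(a_2^2+b_2^2)
 +3\gamma^2a_2(a_2^2+b_2^2)^2-a_2''\right)&=0,\\
\lambda\left(4\gamma a_2'(a_2^2+b_2^2)
 +3\gamma^2b_2(a_2^2+b_2^2)^2-b_2''\right)&=0,\\
c'+g_1-g_2&=0.
\end{align*}
At $z=0$ we have $a_k+ib_k=x_k$ for $k=1,2$ and $c=0$. At $z=L$ we have $c=0$,
$a_1+ib_1=a_2+ib_2$, and
\begin{align*}
(1-\lambda)a_1'+\lambda a_2'+\gamma b_1(a_1^2+b_1^2)&=0,\\
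(1-\lambda)b_1'+\lambda b_2'-\gamma a_1(a_1^2+b_1^2)&=0.
\end{align*}
\end{corollary}

\begin{remark}
Theorem~\ref{thm:main} is slightly stronger than Corollary~\ref{cor:real},
which leaves open that $\lambda$ is $0$ or $1$ and that two of the differential
equations are empty. When $d>0$, the proof shows that the two noises at the
receiver are nonzero and point in opposite directions, with
$\lambda=\lvert n_1(L)\rvert/(\lvert n_1(L)\rvert+\lvert n_2(L)\rvert)$.
\end{remark}

\section{Discussion}\label{sec:discussion}

Nothing in this section is needed for the proofs.

\subsection{Origin of the Perturbation}

A perturbation $(h_1,h_2)$ that vanishes at $z=0$ keeps a pair confusing
exactly when $h_1'$ and $h_2'$ have the same mean $w$ over $[0,L]$. Give such
pairs of derivatives the squared norm
\[
\frac1L\int_0^L\lvert h_1'-w\rvert^2\,dz
+\frac1L\int_0^L\lvert h_2'-w\rvert^2\,dz+\lvert w\rvert^2.
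\]
In the notation of Appendix~\ref{prf:main}, the normalized gradients of the two
efforts are then $(u_1,m_1)$ and $(m_2,u_2)$. The perturbation (\ref{eq:h}) is
their sum, that is, the bisector of \cite{katrutsa}, and the quantity $\Delta$
in (\ref{eq:squares}) is its squared norm.

\subsection{Relation to the Multiplier Method}

The argument of \cite[Appendix~D]{rk}, presented there as a sketch, starts from
the stationarity of an augmented action. It then varies the four real
coordinates, the common endpoint and the auxiliary state in turn. To complete
an argument of this type, one needs a theorem that supplies the multiplier, a
treatment of the abnormal case in which the cost receives weight zero, and a
proof that the second derivatives exist. The isoperimetric multiplier rule
\cite{gelfand} dispenses with the auxiliary state, but these three tasks
remain. In the present proof, the multiplier is a ratio of two norms, no
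abnormal case arises, and the second derivatives come from the constancy of
$p$.

\subsection{Relation to Noise Balls}

The distance is first introduced in \cite[Eq.~(11)]{rk} through intersecting
noise balls, which amounts to taking the infimum of $\max\{E(q_1),E(q_2)\}$
over all confusing pairs. The passage to (\ref{eq:distance}) is justified there
by local controllability. Lemma~\ref{lem:waste} shows directly that the two
infima agree.

The minimizers agree as well. Suppose that a confusing pair has
$E(q_1)<E(q_2)$, and let $p_2$ be the function (\ref{eq:p}) for $q_2$. Add
$t\int_0^zp_2\,ds$ to both trajectories. By parts (a) and (c) of
Lemma~\ref{lem:p}, this lowers the larger effort for small $t<0$. A minimizer
of the larger effort therefore has equal efforts, and Theorem~\ref{thm:main}
applies under either definition.

\section{Conclusions}\label{sec:conclusions}

For the per-sample channel with continuous noise, the necessary conditions of
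\cite{rk} follow from one perturbation and the vanishing of a sum of three
squares. Like the original theorem, the result describes any pair that attains
the distance. It makes no assertion about the existence or uniqueness of such a
pair, or about the optimality of other solutions of the boundary value problem.

\appendices

\section{Proof of Lemma~\ref{lem:waste}}\label{prf:waste}

By symmetry, assume that $E(q_1)\le E(q_2)$, and let $h(z)=z(L-z)$. For real
$t$, the effort $E(q_1+th)$ is a polynomial in $t$. Its leading term is
$\gamma^2t^6\int_0^Lh^6\,dz$ if $\gamma\ne0$, and $t^2\int_0^L(h')^2\,dz$ if
$\gamma=0$. It therefore tends to infinity, and so equals $E(q_2)$ for some
$t\ge0$. As $h(0)=h(L)=0$, the pair $(q_1+th,q_2)$ is confusing with equal
efforts. Hence $E(q_2)\ge d$.

\section{Proof of Lemma~\ref{lem:p}}\label{prf:p}

(a) The noise of $q+th$ is a polynomial in the real variable $t$, with constant
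term $n$ and linear coefficient $h'-i\gamma(2\lvert q\rvert^2h+q^2\bar h)$. The
required derivative is thus
\[
2\Re\int_0^L\bar n\left(h'-2i\gamma\lvert q\rvert^2h-i\gamma q^2\bar h\right)dz
=2\Re\int_0^L\left(\bar n\,h'+\bar r\,h\right)dz
=2\Re\int_0^L\bar p\,h'\,dz.
\]
The first equality replaces the last summand by its conjugate. The second is an
integration by parts, with no boundary terms because $h$ vanishes at $0$ and
$\int_z^Lr\,ds$ vanishes at $L$.

(b) If $p$ is constant, (\ref{eq:p}) shows that $n$ is continuously
differentiable, with $n'=r$. Then $q'=n+i\gamma q^2\bar q$ is continuously
differentiable too, and
\[
q''=r+i\gamma\left(2\lvert q\rvert^2q'+q^2\overline{q'}\right)
=i\gamma\left(2\lvert q\rvert^2(q'+n)+q^2\,\overline{(q'-n)}\right).
\]
Substituting $q'+n=2q'-i\gamma\lvert q\rvert^2q$ and
$\overline{q'-n}=-i\gamma\lvert q\rvert^2\bar q$ gives (\ref{eq:ode}).

(c) If $E(q)=0$, then $n\equiv0$ and so $p\equiv0$. For the converse we use the
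usual Gr\"onwall argument. If $p\equiv0$, then $n(L)=0$ and
$\lvert n'\rvert=\lvert r\rvert\le K\lvert n\rvert$, where
$K=3\lvert\gamma\rvert\max_z\lvert q(z)\rvert^2$. The nonnegative function
$e^{2Kz}\lvert n(z)\rvert^2$ is therefore nondecreasing and vanishes at $L$.
Hence $n\equiv0$.

\section{Proof of Theorem~\ref{thm:main}}\label{prf:main}

Let $p_k$ be the function (\ref{eq:p}) for $q_k$. If $d=0$, then $n_k$ and
$p_k$ vanish identically, and the theorem holds with $\lambda=1/2$ by
Lemma~\ref{lem:p}(b).

Let $d>0$. By Lemma~\ref{lem:p}(c), neither $p_k$ vanishes identically, so we
may write
\[
p_k=s_ku_k,\qquad s_k>0,\qquad \frac1L\int_0^L\lvert u_k\rvert^2\,dz=1.
\]
Let $m_k=\frac1L\int_0^Lu_k\,dz$ be the mean of $u_k$, and define
\begin{equation}\label{eq:h}
h_1(z)=\int_0^z\left(u_1(s)+m_2\right)ds,\qquad
h_2(z)=\int_0^z\left(u_2(s)+m_1\right)ds.
\end{equation}
Both functions equal $0$ at $z=0$ and $L(m_1+m_2)$ at $z=L$. Thus
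$(q_1+th_1,q_2+th_2)$ is a confusing pair for every real $t$. By
Lemma~\ref{lem:p}(a),
\[
\frac{d}{dt}E(q_k+th_k)\Big|_{t=0}=Ls_k\Delta,\quad k=1,2,
\qquad\text{where}\quad\Delta=2+2\Re(\bar m_1m_2).
\]
Since $\frac1L\int_0^L\lvert u_k-m_k\rvert^2\,dz=1-\lvert m_k\rvert^2$, we have
\begin{equation}\label{eq:squares}
\Delta=\frac1L\int_0^L\lvert u_1-m_1\rvert^2\,dz
+\frac1L\int_0^L\lvert u_2-m_2\rvert^2\,dz+\lvert m_1+m_2\rvert^2.
\end{equation}
If $\Delta$ were positive, a small negative $t$ would bring both efforts below
$d$, contrary to Lemma~\ref{lem:waste}. So all three terms of
(\ref{eq:squares}) vanish.

The first two terms show that each $p_k$ is the constant $s_km_k$. By
Lemma~\ref{lem:p}(b), each $q_k$ is twice continuously differentiable and
satisfies (\ref{eq:ode}). The third term gives $m_1+m_2=0$. As
$n_k(L)=p_k(L)=s_km_k$, the choice $\lambda=s_1/(s_1+s_2)\in(0,1)$ yields
\[
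(1-\lambda)n_1(L)+\lambda n_2(L)=\frac{s_1s_2}{s_1+s_2}\,(m_1+m_2)=0,
\]
which is (\ref{eq:terminal}).

\end{document}
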